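# Optimal Rates for Shapley Effects in High-Dimensional Regression using Bayesian Additive Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley effects divide the variance of a function among its inputs. Horiguchi and Pratola estimate them from noisy data with Bayesian Additive Regression Trees (BART), and prove contraction at the rate $\epsilon_n$ at which the whole function is learned. This article finds the optimal rate on the same function class. With $d$ active inputs out of $p$ and average smoothness $\bar\alpha$, the minimax rate for the vector of all $p$ effects is
$$n^{-1/2}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{4\bar\alpha/(4\bar\alpha+d)}+\frac{\log p}{n}.$$
A corrected BART posterior attains this rate under any known input distribution. Adapting to the unknown class at worst replaces $\log p$ by $\log(np)$. This article also shows that, for independent inputs, a Poisson prior on the number of trees gives the rate $n^{-1/2}+\epsilon_n^2$, up to powers of $\log(np)$, without bias correction.

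## 1 Introduction

Global sensitivity analysis asks how much of the variability of an output is due to each input. Sobol' indices (Sobol', 1993) answer this question for independent inputs. Shapley effects (Owen, 2014; Song et al., 2016) remain nonnegative and sum to the total variance under any dependence. When the function is observed with noise, both kinds of index have to be estimated.

Horiguchi and Pratola (2023) fit BART (Chipman et al., 2010) and evaluate the indices of each posterior draw. Building on Jeong and Ročková (2023), they prove that each index contracts at the function-estimation rate $\epsilon_n$. Their result covers sparse functions that may be discontinuous and whose smoothness varies with direction and location. For a Lipschitz function of five inputs, $\epsilon_n$ is about $n^{-1/7}$.

Faster rates are known in other settings. In fixed dimension, Williamson and Feng (2020) obtain root-$n$ inference for Shapley effects when the regressions are learned faster than $n^{-1/4}$. Da Veiga et al. (2023) obtain it for Sobol' indices under smoothness conditions. Neither needs the input distribution to be known. Karakulev and Singh (2026) find minimax rates for Shapley vectors under a known input distribution, with noiseless binary labels from finite or VC classes. They use a first-order correction, as do Yiu et al. (2023) and Breunig et al. (2025) for posterior distributions. In the present problem such a correction leaves a remainder bounded by $\epsilon_n^2$, which is about $n^{-2/7}$ in the example above.

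The exponent $4\bar\alpha/(4\bar\alpha+d)$ is classical for a single quadratic functional in fixed dimension (Bickel and Ritov, 1988; Laurent and Massart, 2000; Liu et al., 2021). Comminges and Dalalyan (2012) found a related dependence on $\log p$ in separation rates for variable selection in white noise. To our knowledge, the optimal rate for Shapley effects with growing $p$ has not been determined, even for isotropic functions of independent inputs.

This article makes three contributions.

1. Under the assumptions of Horiguchi and Pratola, and under weaker ones, a corrected BART posterior contracts at a faster rate, about $n^{-4/9}$ in the example. The bound holds in Euclidean norm for all $p$ effects at once and for arbitrarily dependent inputs (Theorem 1).
2. A matching lower bound gives the minimax rate in both $n$ and $p$, up to constants (Theorem 2).
3. With a random number of trees, the posterior nearly attains $n^{-1/2}+\epsilon_n^2$ without sample splitting or bias correction (Theorem 3).

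Section 2 reviews the model and the indices. Section 3 states the results and discusses computation. Section 4 compares the rates in examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Review

The data $\mathscr D_n$ are independent observations from the random-design model
$$Y_i=f_0(\mathbf X_i)+\varepsilon_i,\qquad \mathbf X_i\sim\pi,\qquad \varepsilon_i\sim N(0,\sigma_0^2),\qquad i=1,\dots,n.$$
The noise is independent of the inputs, and $\sigma_0^2\in[C_0^{-1},C_0]$. The distribution $\pi$ on $[0,1]^p$ is known, as it must be to evaluate the indices of a posterior draw.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. A subscript $n$ marks their empirical versions, and $|\cdot|_2$ is the Euclidean norm.

### 2.1 BART

BART models $f_0$ as a sum of $T$ regression trees. Its theory uses the following class.

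Let $\Xi_1,\dots,\Xi_R$ be boxes that partition $[0,1]^d$. Let $\alpha_{rj}\in(0,1]$ satisfy $d^{-1}\sum_{j=1}^d\alpha_{rj}^{-1}=\bar\alpha^{-1}$ for each $r$. The class $\mathcal F$ consists of the functions $f(\mathbf x)=h(\mathbf x_{P_0})$, where $P_0\subseteq[p]$ is any set of size $d$, $\|h\|_\infty\le B$, and
$$|h(x)-h(y)|\le\lambda\sum_{j=1}^d|x_j-y_j|^{\alpha_{rj}}\qquad\text{for }x,y\in\Xi_r,\ r\in[R].$$
Put
$$\epsilon_n=\sqrt{\frac{d\log p}{n}}+(\lambda d)^{d/(2\bar\alpha+d)}\Big(\frac{R\log n}{n}\Big)^{\bar\alpha/(2\bar\alpha+d)}.$$

By the *standard assumptions* we mean (A1), (A2), (A3\*), (A4), (A5), (A6\*), (A7), (P1), (P2\*) and (P3\*) of Horiguchi and Pratola (2023). They include $f_0\in\mathcal F$, $\epsilon_n\to0$, and a prior with a fixed number of trees and bounded step heights. Under them, Theorem 4 of Jeong and Ročková (2023) gives a constant $M$ with
$$\mathbb E_0\Pi\{\|f-f_0\|+|\sigma^2-\sigma_0^2|>M\epsilon_n\mid\mathscr D_n\}\to0.\tag{1}$$
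Corollary 1 of Horiguchi and Pratola transfers this rate to each of the indices below.

### 2.2 Sobol' indices

For $P\subseteq[p]$, let $E_Pf=\mathbb E_\pi[f(\mathbf X)\mid\mathbf X_P]$ and $c_P(f)=\mathbb V_\pi(E_Pf)=\langle f,(E_P-E_\emptyset)f\rangle$. The Sobol' index of $P$ and the total effect of input $j$ are
$$V_P=\sum_{P'\subseteq P}(-1)^{|P\setminus P'|}c_{P'},\qquad T_j=\sum_{P\ni j}V_P=c_{[p]}-c_{[p]\setminus\{j\}}.$$

### 2.3 Shapley effects

The $j$th Shapley effect is $S_j(f)=\langle f,A_jf\rangle$, where
$$A_j=\sum_{P\subseteq[p]\setminus\{j\}}\frac{|P|!\,(p-|P|-1)!}{p!}\,(E_{P\cup\{j\}}-E_P).\tag{2}$$

To treat all indices together, call a finite family $(A_j)$ of self-adjoint operators *admissible* if
$$\sum_j\|A_jg\|^2\le\|g\|^2\qquad\text{for all }g\in L^2(\pi).\tag{3}$$
For such a family, let $Q(f)$ be the vector with entries $Q_j(f)=\langle f,A_jf\rangle$.

The whole Shapley family (2) is admissible for every $\pi$ (Lemma 1). Any single $T_j$ or $2^{-|P|}V_P$ is also covered, since its operator has norm at most one.

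## 3 Main results and computation of Shapley effects

### 3.1 A corrected posterior

Take $n=2m$ and split the sample in half. The first half supplies a posterior draw and a partition of the input space. The second half supplies a correction.

**Meshes.** Let $J=\lceil2\log_2n\rceil$. For each coordinate $j$, fix a set $\mathcal G_j\subset[0,1]$ of at most $4n^2$ points with two properties:

- it contains the multiples of $2^{-J}$;
- every interval that misses it has marginal probability at most $1/n$.

Adding the marginal quantiles of orders $1/n,\dots,n/n$ to the dyadic grid always gives such a set. For bounded marginal densities and large $n$, the dyadic grid alone suffices.

A *net box on $P$* restricts each $x_j$, $j\in P$, to an interval with endpoints in $\mathcal G_j$. To build a *mesh*, choose $d'\ge1$ coordinates and $R'\ge1$ disjoint closed net boxes on them. For each box and chosen coordinate, pick a level in $\{0,\dots,J\}$ and cut the box along the dyadic intervals of that level. The complement of the boxes forms one leftover cell.

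Let $K$ be the number of cells, and put
$$w=d'\log p+8d'R'\log n,\qquad \mathrm{pen}=\sqrt{Kw}+w,\qquad \nu=m/2,\qquad \mu_\Omega=\nu\pi(\Omega).$$
Discard the mesh if $Kw>\nu^2$. Otherwise, merge all cells $\Omega$ with $\mu_\Omega<\sqrt{w/K}$ into a cell of largest probability. The result is a *candidate* $\mathcal T$, which keeps the values $K$, $w$ and $\mathrm{pen}$ of its mesh. Because $\nu/K\ge\sqrt{w/K}$, every cell of a candidate has $\mu_\Omega\ge\sqrt{w/K}$.

**Selection.** Draw $N\sim\mathrm{Poisson}(\nu)$ and use the first $\min(N,m)$ observations. Let $\mathrm{RSS}_\Omega$ be the sum of squared deviations of the responses in $\Omega$ from their average. Choose $\hat{\mathcal T}$ to minimize $\mathrm{Crit}(\mathcal T)+\kappa\,\mathrm{pen}(\mathcal T)$, where
$$\mathrm{Crit}(\mathcal T)=\sum_{\Omega\in\mathcal T}\frac{\mu_\Omega}{\mu_\Omega-1+e^{-\mu_\Omega}}\,\mathrm{RSS}_\Omega$$
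and $\kappa$ is a large constant depending only on $B$ and $C_0$. The weights keep this criterion informative when there are more cells than observations. That regime is needed when $\bar\alpha<d/4$.

**Correction.** Draw $f$ from the posterior given the first half. Let $W$ be the orthogonal projection onto the span of $f$ and the cell indicators of $\hat{\mathcal T}$. Let $h_j$ be the symmetric kernel of the finite-rank operator
$$H_j=A_j-(I-W)A_j(I-W).$$
With $\hat\varepsilon_i=Y_i-f(\mathbf X_i)$ and sums over the second half, set
$$\tilde Q^{(1)}_j=Q_j(f)+\frac2m\sum_i\hat\varepsilon_i\,(A_jf)(\mathbf X_i)+\frac1{m(m-1)}\sum_{i\ne i'}\hat\varepsilon_i\hat\varepsilon_{i'}\,h_j(\mathbf X_i,\mathbf X_{i'}).\tag{4}$$
Exchange the halves to get $\tilde Q^{(2)}$. The *corrected posterior* $\tilde\Pi(\cdot\mid\mathscr D_n)$ is the conditional law of $\tilde Q=(\tilde Q^{(1)}+\tilde Q^{(2)})/2$.

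The second term of (4) is the usual first-order correction, which Karakulev and Singh (2026) also apply to Shapley vectors. The third follows the second-order estimators of Laurent (1996) and Robins et al. (2008). Penalties of the form $\sqrt{Kw}+w$ go back to Laurent and Massart (2000).

### 3.2 Contraction result

Let $L_n=d\log p+dR\log n$ and
$$\rho_n=(\lambda d)^{2d/(4\bar\alpha+d)}\Big(\frac{\sqrt{RL_n}}{n}\Big)^{4\bar\alpha/(4\bar\alpha+d)}+\frac{L_n}{n}.$$

**Theorem 1.** *Let $\pi$ be arbitrary, let $f_0\in\mathcal F$, and let the prior be supported on $\{\|f\|_\infty\le B'\}$. The constants $B,B',C_0$ are fixed. All other parameters may vary with $n$, provided $\rho_n\to0$.*

*(a) For every admissible family and every $M_n\to\infty$,*
$$\mathbb E_0\tilde\Pi\big\{|\tilde Q-Q(f_0)|_2>M_n(n^{-1/2}+\rho_n)\mid\mathscr D_n\big\}\to0,$$
*uniformly in $f_0$, $\sigma_0$ and $\pi$. If $\lambda\ge1$ and $\epsilon_n\le1$, then $\rho_n\le C\epsilon_n^2$ for an absolute constant $C$.*

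*(b) Suppose also that the standard assumptions hold and that $\rho_n=o(n^{-1/2})$. Then the corrected Shapley vector satisfies*
$$\Big|\tilde S-S(f_0)-\frac2n\sum_{i=1}^n\varepsilon_i\big((A_jf_0)(\mathbf X_i)\big)_{j\in[p]}\Big|_2=o_P(n^{-1/2})$$
*under the joint law of the data and the draw.*

The procedure does not use $d$, $\lambda$, $R$, the boxes or the smoothness exponents.

For fixed $f_0$ and $\pi$, part (b) shows that $\tilde S_j$ is asymptotically normal with variance $4\sigma_0^2\|A_jf_0\|^2/n$. This is the Cramér–Rao bound in the submodel $f_0+tA_jf_0$, so the estimator is efficient. The rate in (a) comes from the selection and correction steps, while the accuracy of BART provides the efficiency in (b).

### 3.3 Optimality

**Theorem 2.** *Fix $d,\lambda,R,B,\sigma_0$, the boxes and the smoothness exponents. Let $p\ge4d$ and $\log p=o(n)$, and put*
$$\rho_n^*=n^{-1/2}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{4\bar\alpha/(4\bar\alpha+d)}+\frac{\log p}{n}.$$

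*(a) If $\pi$ is uniform, there is $c>0$ such that for all large $n$,*
$$\inf_{\hat S}\ \sup_{f_0\in\mathcal F}\ \Pr\Big\{\max_{j\in[p]}|\hat S_j-S_j(f_0)|\ge c\rho_n^*\Big\}\ge\frac14.$$
*The infimum covers all estimators, including randomized ones and those that know $\sigma_0$.*

*(b) With a list of candidates that depends on $\mathcal F$, the corrected posterior satisfies Theorem 1(a) at the rate $\rho_n^*$, for every $\pi$.*

Thus $\rho_n^*$ is the minimax rate on each class $\mathcal F$. The adaptive procedure of Theorem 1 attains it whenever $\bar\alpha>d/4$, or $p\ge n^{c'}$ for some $c'>0$. In the remaining cases it loses at most a factor $(\log n)^{2\bar\alpha/(4\bar\alpha+d)}$.

### 3.4 Faster contraction without bias correction

An adaptive posterior can be biased for smooth functionals (Castillo and Rousseau, 2015). For tree priors, Ročková (2019) controls this bias through a self-similarity assumption. The next result needs no such assumption. It uses a prior on $T$, which Ročková and van der Pas (2020) considered for function estimation.

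**(P)** The number of trees is Poisson with a fixed mean $\theta>0$. The trees are independent and are grown as in Chipman et al. (2010). A node of depth $k$ splits with probability $\eta_1(1+k)^{-\eta_2}$, where $\eta_1\in(0,1)$ and $\eta_2>0$. The split uses a uniformly chosen available coordinate $j$ and a uniformly chosen available point of $\mathcal G_j$. Step heights are independent $N(0,\tau^2)$ with $\tau$ fixed. Independently, $\sigma^2$ has a density that is supported and bounded below on $[\bar C^{-1},\bar C]$, where $\bar C>C_0$.

**(D)** The marginals of $\pi$ are continuous, and the active inputs $\mathbf X_{P_0}$ are independent of the others. In addition, one of the following holds:

- (i) the active inputs are mutually independent;
- (ii) each $E_Pf_0$, $P\subseteq P_0$, belongs to a class $\mathcal F$ with the same $d,\bar\alpha,\lambda,R,B$.

Write $\bar f$ for $f$ truncated to $[-B-1,B+1]$. Put
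$$\ell=\log(np),\qquad \delta_n=(\ell/n)^{\bar\alpha/(2\bar\alpha+d)},\qquad \gamma_n=\sqrt{\ell/n}+\ell\,\delta_n^2.$$

**Theorem 3.** *Fix $d,\bar\alpha,\lambda,R,B$. Assume $f_0\in\mathcal F$, (P), (D) and $\gamma_n\to0$. For every $M_n\to\infty$,*
$$\mathbb E_0\Pi\Big\{\sum_{j=1}^p|S_j(\bar f)-S_j(f_0)|+\max_{P\subseteq[p]}|c_P(\bar f)-c_P(f_0)|>M_n\gamma_n\ \Big|\ \mathscr D_n\Big\}\to0.$$

The proof uses the fact that such a forest can always accept another tree. If a draw left a large total residual on some box, adding a tree that isolates the box would gain much more likelihood than it costs in prior probability. Typical draws therefore have small total residuals on all boxes, which controls the linear part of the error.

### 3.5 Computation

If $(e_a)$ is an orthonormal basis of the range of $W$, then
$$h_j(\mathbf x,\mathbf x')=\sum_a\{(A_je_a)(\mathbf x)e_a(\mathbf x')+e_a(\mathbf x)(A_je_a)(\mathbf x')\}-\sum_{a,b}\langle e_a,A_je_b\rangle e_a(\mathbf x)e_b(\mathbf x').$$
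Hence (4) needs only conditional expectations of step functions, as the uncorrected indices do. The selection of $\hat{\mathcal T}$, however, is an exhaustive search, and we do not claim that it is practical for large $p$.

Theorem 3 avoids this search, but needs a sampler that can add and delete trees. Its truncation changes nothing for a draw that is already bounded by $B+1$.

## 4 Examples

Consider piecewise Lipschitz functions ($\bar\alpha=1$) with $p$ at most polynomial in $n$. The table gives the exponent $e$ in the guaranteed rate $n^{-e}$, ignoring logarithms. The four five-input test functions of Horiguchi and Pratola fall under the column $d=5$.

| | $d=1$ | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|---|
| Horiguchi and Pratola | 1/3 | 1/4 | 1/5 | 1/7 | 1/12 |
| Theorem 3 (no bias correction) | 1/2 | 1/2 | 2/5 | 2/7 | 1/6 |
| Theorem 1 (optimal) | 1/2 | 1/2 | 1/2 | 4/9 | 2/7 |

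Theorem 2 also shows how many inert inputs can be tolerated. Root-$n$ estimation over $\mathcal F$ is possible exactly when
$$\log p=O\big(n^{\min\{1/2,\ 1-d/(4\bar\alpha)\}}\big).$$
For three active Lipschitz inputs, this condition is $\log p=O(n^{1/4})$.

## 5 Discussion

Shapley effects can be learned polynomially faster than the function that defines them. For fixed class parameters, Theorem 2 settles the rate in $n$ and $p$.

Several questions remain open. We have not determined the optimal dependence on growing $d$, $\lambda$ and $R$, or the exact cost of adaptation when $p$ is small. We do not know whether Theorem 3 extends to a fixed number of trees. The results concern random designs with known $\pi$, and they make no claim about the coverage of credible intervals. Finally, a fast substitute for the selection step would make the optimal procedure practical.

---

# SUPPLEMENTARY MATERIAL

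## A Preliminaries for proofs

Put $s=\bar\alpha/d\le1$ and $\Lambda=\lambda d$, so that $\sum_js/\alpha_{rj}=1$ for every $r$. Throughout, $n$ is large. The constants $C$ and those hidden in $\lesssim$ depend only on quantities held fixed in the theorem being proved. The symbol $O_P$ refers to the joint law of the data and all draws.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If independent variables satisfy $\sum_i\mathbb E|\zeta_i|^k\le k!\,vc^{k-2}/2$ for all integers $k\ge2$, then
$$\Pr\Big\{\Big|\sum_i\zeta_i-\mathbb E\sum_i\zeta_i\Big|>\sqrt{2vx}+cx\Big\}\le2e^{-x}.\tag{5}$$
The same bound holds for a sum of a Poisson$(\nu)$ number of copies of $\zeta$, with $\nu\mathbb E|\zeta|^k$ in place of $\sum_i\mathbb E|\zeta_i|^k$. Indeed, the centered sum has log moment generating function $\nu\sum_{k\ge2}t^k\mathbb E\zeta^k/k!$.

## B Posterior asymptotics

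The theorems rest on four lemmas. The first explains why estimating $p$ effects costs no more than estimating one.

**Lemma 1.** *The operators (2) are positive semidefinite, sum to $I-E_\emptyset$, and are admissible. If $\|g\|_\infty\le B$, then $\|\sum_j(A_jg)^2\|\le3B^2$.*

The second approximates members of $\mathcal F$ at all scales.

**Lemma 2.** *Let $g\in\mathcal F$ have active set $P_0$, and let $2dR<n$. For $0\le k\le J$ there is a mesh on $P_0$, determined by $P_0$, the net and the class, with at most $R$ boxes and $R2^k+1$ cells. There is also a function $g_k$, bounded by $B$, constant on the cells and zero on the leftover cell, such that*
$$\|g-g_k\|^2\le4\Lambda^24^{-ks}+2B^2dR/n.\tag{6}$$
*Moreover, $g_k=\sum_\Omega\beta_\Omega1_\Omega$ for finitely many net boxes $\Omega$ on $P_0$, with*
$$\sum_\Omega|\beta_\Omega|\sqrt{\pi(\Omega)}\le\sqrt R\Big(B+4\Lambda\sum_{i=1}^k2^{i(1/2-s)}\Big).\tag{7}$$

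The third controls the selection criterion. Let $b(\mathcal T)$ be the $L^2(\pi)$ distance from $f_0$ to the functions that are constant on the cells of $\mathcal T$.

**Lemma 3.** *Suppose $\mathrm{Crit}$ is computed from $N\sim\mathrm{Poisson}(\nu)$ observations. There is $C_1=C_1(B,C_0)$ such that, for each candidate and each $t\ge1$, with probability at least $1-4e^{-tw}$,*
$$\Big|\mathrm{Crit}(\mathcal T)-\sum_{i\le N}\varepsilon_i^2-\nu b^2(\mathcal T)\Big|\le\tfrac12\nu b^2(\mathcal T)+C_1t\,\mathrm{pen}(\mathcal T).$$
*This remains true if the candidate is built with any other weight $w\ge1$.*

The fourth bounds the residuals of a forest with a random number of trees. Let $n_\Omega$ be the number of design points in $\Omega$, and let $r_\Omega(f)=\sum_i1_\Omega(\mathbf X_i)\{Y_i-f(\mathbf X_i)\}$.

**Lemma 4.** *Assume (P) and continuous marginals, and fix $d$. For almost every data set, the following has posterior probability at least $1-1/n$: every net box $\Omega$ on at most $d$ coordinates satisfies*
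$$r_\Omega(f)^2\le C\,n_\Omega\log\{np(T+1)\}.$$

Its proof starts from a form of Mecke's identity for Poisson processes. Comparisons between neighboring models also appear in Hoffmann et al. (2015) and Castillo and Ročková (2021).

## C Proofs of results

### C.1 Lemmas

**Proof of Lemma 1.** Fix an ordering of the inputs. Let $D_j=E_{P\cup\{j\}}-E_P$, where $P$ is the set of predecessors of $j$. The $D_j$ are mutually orthogonal projections that sum to $I-E_\emptyset$, and $A_j$ is the average of $D_j$ over all orderings. This gives the first two claims, and Jensen's inequality gives (3).

Listed in the chosen order, the functions $D_jg$ are martingale differences $z_1,\dots,z_p$. They satisfy $z_k^2\le4B^2$ and $\sum_k\mathbb Ez_k^2\le B^2$. Given the first $k$ inputs, $\sum_{l>k}z_l^2$ has mean equal to the conditional variance of $g$, which is at most $B^2$. Therefore
$$\mathbb E\Big(\sum_kz_k^2\Big)^2=\sum_k\mathbb Ez_k^4+2\sum_k\mathbb E\Big[z_k^2\sum_{l>k}z_l^2\Big]\le6B^4.$$
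Pointwise, $\sum_j(A_jg)^2$ is at most the average of $\sum_kz_k^2$ over orderings. The last claim follows from the triangle inequality. ∎

**Proof of Lemma 2.** Replace each side of $\Xi_r$ by the convex hull of the net points it contains, and drop boxes that become empty. Each side loses at most two intervals that miss the net. The leftover cell therefore has probability at most $2dR/n$.

In box $r$ use the levels $k_j=\lfloor ks/\alpha_{rj}\rfloor$. They sum to at most $k$, so the box has at most $2^k$ cells. On each cell, $g$ oscillates by at most $\lambda\sum_j2^{-k_j\alpha_{rj}}\le2\Lambda2^{-ks}$. On each of these cells, let $g_k$ equal the value of $g$ at one of its points. This gives (6).

The meshes are nested in $k$. Hence $g_i-g_{i-1}$ is a combination of at most $R2^i$ disjoint box indicators, with coefficients bounded by $4\Lambda2^{-is}$. By Cauchy–Schwarz, the square roots of the probabilities of these boxes sum to at most $\sqrt{R2^i}$. Writing $g_k=g_0+\sum_{i=1}^k(g_i-g_{i-1})$ gives (7). ∎

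**Proof of Lemma 3.** Let $u$ be $f_0$ minus its cellwise mean, so that $\|u\|=b(\mathcal T)$ and $|u|\le2B$. Put $u_i=u(\mathbf X_i)$ and $e_i=u_i+\varepsilon_i$. Let $N_\Omega$ be the number of observations in $\Omega$. Put $Z_\Omega=(\sum_{\mathbf X_i\in\Omega}e_i)^2/N_\Omega$, with $Z_\Omega=0$ for an empty cell.

Since $\mathrm{RSS}_\Omega=\sum_{\mathbf X_i\in\Omega}e_i^2-Z_\Omega$, we have
$$\mathrm{Crit}(\mathcal T)-\sum_{i\le N}\varepsilon_i^2=\sum_{i\le N}(u_i^2+2u_i\varepsilon_i)+\sum_\Omega\zeta_\Omega,\tag{8}$$
where
$$\zeta_\Omega=q(\mu_\Omega)\,\mathrm{RSS}_\Omega-Z_\Omega,\qquad q(\mu)=\frac{1-e^{-\mu}}{\mu-1+e^{-\mu}}.$$

The first sum in (8) has mean $\nu b^2$. Its terms satisfy $\mathbb E|u_i^2+2u_i\varepsilon_i|^k\le k!\,C^kb^2$ for $k\ge2$. By (5), with probability at least $1-2e^{-tw}$, its deviation from the mean is at most
$$C(\sqrt{\nu b^2tw}+tw)\le\nu b^2/2+C'tw.$$

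The $\zeta_\Omega$ are independent because the sample size is Poisson. Fix a cell and write $\mu=\mu_\Omega$. Given $N_\Omega$, the $e_i$ in the cell are i.i.d. and centered, with some variance $v_\Omega$. Hence
$$\mathbb E\,\mathrm{RSS}_\Omega=v_\Omega\mathbb E(N_\Omega-1)_+=v_\Omega(\mu-1+e^{-\mu}),\qquad \mathbb EZ_\Omega=v_\Omega(1-e^{-\mu}),$$
and so $\mathbb E\zeta_\Omega=0$. Also $q(\mu)\le2/\mu$. This is equivalent to $\mu-2+(2+\mu)e^{-\mu}\ge0$, and the left side vanishes at zero and has derivative $1-(1+\mu)e^{-\mu}\ge0$.

Within the cell, the $e_i$ and their normalized sum are sub-Gaussian with variance proxy $B^2+C_0$. Thus there is $a_0=a_0(B,C_0)$ such that $e^{e_i^2/a_0}$ and $e^{Z_\Omega/a_0}$ have conditional means at most 2. We bound the moments of $\mathrm{RSS}_\Omega/\mu$ in two cases.

- If $\mu\ge1$, Jensen's inequality gives $\mathbb E\exp\{\mathrm{RSS}_\Omega/(a_0\mu)\}\le\mathbb E2^{N_\Omega/\mu}=\exp\{\mu(2^{1/\mu}-1)\}\le e$. Hence $\mathbb E(\mathrm{RSS}_\Omega/\mu)^k\le e\,k!\,a_0^k$.
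- If $\mu<1$, we use that $\mathrm{RSS}_\Omega=0$ unless $N_\Omega\ge2$. Hence $\mathbb E(\mathrm{RSS}_\Omega/\mu)^k\le k!\,a_0^k\mu^{-k}\,\mathbb E[2^{N_\Omega}1\{N_\Omega\ge2\}]\le e^2k!\,a_0^k\mu^{2-k}$.

Since $\mu\ge\sqrt{w/K}$, it follows that $\mathbb E|\zeta_\Omega|^k\le k!\,C^k\max(1,\sqrt{K/w})^{k-2}$. By (5), with probability at least $1-2e^{-tw}$,
$$\Big|\sum_\Omega\zeta_\Omega\Big|\le C\{\sqrt{Ktw}+tw\max(1,\sqrt{K/w})\}\le C't\,\mathrm{pen}(\mathcal T).\qquad∎$$

**Proof of Lemma 4.** Let $\mathcal L(f,\sigma)$ be the likelihood, and let $G$ be the prior law of the function of one tree. Define
$$\mathcal I(f,\sigma)=\int\frac{\mathcal L(f+g,\sigma)}{\mathcal L(f,\sigma)}\,G(dg).$$
Adding an independent tree to a prior forest of $t$ trees gives a prior forest of $t+1$ trees. Also $\Pi(T=t+1)=\Pi(T=t)\,\theta/(t+1)$. Summing over $t$ gives
$$\mathbb E\Big[\frac{\theta}{T+1}\,\mathcal I(f,\sigma)\ \Big|\ \mathscr D_n\Big]=\Pi(T\ge1\mid\mathscr D_n)\le1.$$
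By Markov's inequality, $\mathcal I\le n(T+1)/\theta$ with posterior probability at least $1-1/n$.

Almost surely no design point has a coordinate in the net, so box boundaries can be ignored. The claim is trivial if $n_\Omega=0$. Otherwise, $\Omega$ is a leaf of a tree partition with at most $2d$ splits, and this partition has prior probability at least $(np)^{-C}$.

Restrict the integral $\mathcal I$ to this partition. Integrating out the height of a leaf $\Omega'$ gives the factor
$$\Big(1+\frac{n_{\Omega'}\tau^2}{\sigma^2}\Big)^{-1/2}\exp\Big\{\frac{\tau^2r_{\Omega'}(f)^2}{2\sigma^2(\sigma^2+n_{\Omega'}\tau^2)}\Big\}.$$
There are at most $2d+1$ leaves, and $\sigma^2\in[\bar C^{-1},\bar C]$. Hence $\mathcal I\ge(np)^{-C}\exp\{r_\Omega(f)^2/(Cn_\Omega)\}$ for every such $\Omega$. Comparing the two bounds on $\mathcal I$ proves the lemma. ∎

### C.2 Proof of Theorem 1

**Step 1: the selected partition.** The event $N>m$ has exponentially small probability, so Lemma 3 applies up to a negligible event.

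For given $d'$ and $R'$ there are at most $p^{d'}\{16n^4(J+1)\}^{d'R'}\le p^{d'}n^{6d'R'}$ meshes. Therefore $\sum_{\mathcal T}e^{-w}\le\sum_{d',R'\ge1}n^{-2d'R'}\to0$. With probability tending to one, Lemma 3 with $t=1$ holds for all candidates at once.

The term $\sum_{i\le N}\varepsilon_i^2$ does not depend on the candidate. Taking $\kappa\ge2C_1$, we get on this event
$$\tfrac12\nu b^2(\hat{\mathcal T})+C_1\mathrm{pen}(\hat{\mathcal T})\le\min_{\mathcal T}\big\{\tfrac32\nu b^2(\mathcal T)+(\kappa+C_1)\,\mathrm{pen}(\mathcal T)\big\}.\tag{9}$$

Let $z=(\Lambda^2n/\sqrt{RL_n})^{2/(4s+1)}$ and $k=\max(0,\lfloor\log_2z\rfloor)$. Then
$$\Lambda^24^{-ks}+\sqrt{R2^kL_n}/n\lesssim\rho_n.$$
Indeed, if $z\ge1$, both terms have the order of the first term of $\rho_n$. If $z<1$, both are at most $\sqrt{RL_n}/n\le L_n/n$.

Since $\rho_n\to0$, we have $R2^kL_n=o(n^2)$, and in particular $k\le J$. The mesh of Lemma 2 for $f_0$ has $K\le2R2^k$ and $w\le8L_n$, so it is not discarded. Merging moves probability at most $\sqrt{Kw}/\nu$, and so adds at most $4B^2\sqrt{Kw}/\nu$ to the bound (6).

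Inserting this candidate in (9) shows that, with probability tending to one,
$$b^2(\hat{\mathcal T})+\hat K^{1/2}/n\lesssim\rho_n,\tag{10}$$
where $\hat K$ is the value of $K$ for $\hat{\mathcal T}$.

**Step 2: decomposition of the error.** Condition on the first half, on $N$ and on the draw $f$. Put $u=f_0-f$ and $v=(I-W)u$. Because $Wf=f$, we have $v=(I-W)f_0$, so $\|v\|\le b(\hat{\mathcal T})$. The residuals satisfy $\mathbb E[\hat\varepsilon\mid\mathbf X]=u(\mathbf X)$ and $\mathbb E[\hat\varepsilon^2\mid\mathbf X]\le C$.

The definition of $H_j$ gives
$$\langle u,H_ju\rangle=Q_j(u)-Q_j(v),\qquad A_jf+H_ju=A_jf_0-(I-W)A_jv.$$
By the first identity, (4) has mean $Q_j(f_0)-Q_j(v)$. Write $\mathbb G$ for the average over the second half minus its expectation. Hoeffding's decomposition and the second identity yield
$$\tilde Q_j^{(1)}-Q_j(f_0)=2\mathbb G[\varepsilon A_jf_0]+2\mathbb G[uA_jf_0]-Q_j(v)-2\mathbb G[\hat\varepsilon\,(I-W)A_jv]+U_j,\tag{11}$$
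where $U_j$ is a degenerate U-statistic. In terms of the Hilbert–Schmidt norm,
$$\mathbb EU_j^2\le\frac{2}{m(m-1)}\,\mathbb E[\hat\varepsilon^2\hat\varepsilon'^2h_j(\mathbf X,\mathbf X')^2]\le\frac{C\|H_j\|_{\rm HS}^2}{m^2},$$
where primes denote an independent copy.

**Step 3: summing over $j$.** Apply (3) to an orthonormal basis of the range of $W$. This gives $\sum_j\|A_jW\|_{\rm HS}^2\le\hat K+1$. Since $H_j=A_jW+WA_j(I-W)$, we obtain $\sum_j\|H_j\|_{\rm HS}^2\le4(\hat K+1)$.

Also by (3),
$$\sum_jQ_j(v)^2\le\|v\|^4,\qquad \sum_j\mathbb E\big(\mathbb G[\hat\varepsilon\,(I-W)A_jv]\big)^2\le C\|v\|^2/m.$$
Now use $\|v\|/\sqrt m\le\|v\|^2+1/m$ and (10). The last three terms of (11) form a vector of Euclidean norm $O_P(\rho_n)$.

By (3), each of the first two terms forms a vector with mean squared norm at most $C\|f_0\|^2/m$. The same bounds hold for $\tilde Q^{(2)}$, and all constants depend only on $B,B',C_0$. This proves the contraction statement in (a).

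**Step 4: comparison with $\epsilon_n$.** Let $\bar\epsilon_n$ be the second term of $\epsilon_n$, and put $y=\{\Lambda^2n/(R\log n)\}^{1/(2s+1)}$. Then $\bar\epsilon_n^2=\Lambda^2y^{-2s}=Ry\log n/n$.

The first term of $\rho_n$ is the geometric mean of $\Lambda^2y^{-2s}$ and $\sqrt{RyL_n}/n$, with weights $1/(4s+1)$ and $4s/(4s+1)$. Since $\sqrt{RyL_n}\le Ry+L_n$, we get $\rho_n\le2\bar\epsilon_n^2+2L_n/n$.

If $\lambda\ge1$ and $\bar\epsilon_n\le1$, then $y\ge\Lambda^{1/s}\ge d$. Hence $dR\log n/n\le\bar\epsilon_n^2$, and $\rho_n\le4\epsilon_n^2$.

**Step 5: part (b).** By Cauchy–Schwarz and Lemma 1,
$$\sum_j\mathbb E\big(\mathbb G[uA_jf_0]\big)^2\le\frac1m\Big\langle u^2,\sum_j(A_jf_0)^2\Big\rangle\le\frac{3B^2(B+B')\|u\|}{m}.$$
By (1) applied to the half sample, $\|u\|=o_P(1)$. Thus all terms of (11) after the first are $o_P(n^{-1/2})$ in Euclidean norm. Averaging over the two halves proves (b). ∎

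### C.3 Proof of Theorem 2

**Upper bound.** Choose $k$ with $2^k\asymp(n/\sqrt{\log p})^{2/(4s+1)}$. For each possible active set, take the level-$k$ mesh of Lemma 2 and give it the weight $w=d\log p$. There are at most $e^w$ such meshes. None is discarded, and each has $\mathrm{pen}\lesssim n\rho_n^*$.

As in Step 1 above, the candidate on the true active set has $b^2\lesssim\rho_n^*$. Lemma 3 and a union bound give $b^2(\hat{\mathcal T})+\hat K^{1/2}/n\le Ct\rho_n^*$ with probability at least $1-4e^{1-t}-o(1)$. Steps 2 and 3 above then prove (b).

**Lower bound.** It suffices to prove (a) for each of the three terms of $\rho_n^*$ separately.

We use the following consequence of Fano's inequality. Suppose that $M\ge4$ laws each have Kullback–Leibler divergence at most $(\log M)/8$ from a common law. Then no procedure identifies a uniformly chosen one of them with probability greater than $1/8+\log2/\log M\le5/8$.

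*The term $n^{-1/2}$.* Let $b_0=\min(\lambda,B)/2$, and compare $b_0x_1$ with $(b_0+cn^{-1/2})x_1$. Both lie in $\mathcal F$, and their first Shapley effects differ by at least $b_0cn^{-1/2}/6$. For small $c$, the two data laws are within total variation distance $1/2$. Le Cam's two-point bound gives the claim.

*The term $(\log p)/n$.* Consider the $p$ functions $ax_j$ with $a^2=c(\log p)/n$. The $j$th has $S_j=a^2/12$, and its other effects are zero. Its data law has divergence at most $na^2/(2\sigma_0^2)$ from that of the zero function. An estimator with maximal error below $a^2/24$ identifies $j$. For small $c$, Fano's inequality gives the claim.

*The middle term.* As in Comminges and Dalalyan (2012), we apply Fano's inequality to mixtures with different active sets. With a random design, the usual sums of disjoint bumps can reveal the active set through the conditional variance of $Y$. We avoid this by building a random function whose value has the same law at every point.

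Let $K=(n/\sqrt{\log p})^{2/(4s+1)}$, which tends to infinity. Let $a^2=cK^{-2s}$ for a small constant $c$.

Take a box $\Xi_r$ of positive volume, with side lengths $l_{rj}$. Divide its $j$th side into $k_{rj}=\lceil K^{s/\alpha_{rj}}\rceil$ equal parts. Over all boxes this gives at most $2^dRK$ cells $\Omega_i$, each of volume at most $1/K$. For $\Omega_i\subseteq\Xi_r$, put
$$\varrho_r(x,y)=\max_j\frac{k_{rj}|x_j-y_j|}{l_{rj}},\qquad \chi_i(x)=\{1-\varrho_r(x,\Omega_i)\}_+\,1_{\Xi_r}(x).$$
Then $\chi_i=1$ on $\Omega_i$, and the support of $\chi_i$ has volume at most $3^d/K$. At each point, at most $3^d$ of the $\chi_i$ are nonzero.

Let $\phi(t)=4\,\mathrm{dist}(t,\mathbb Z)-1$, let the $\xi_i$ be independent and uniform on $[0,1]$, and set
$$h_\xi(x)=a\,\phi\Big(\sum_i\xi_i\chi_i(x)\Big).$$
On boxes of zero volume, set $h_\xi=0$. We need three properties of this function.

First, for $x,y\in\Xi_r$,
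$$|h_\xi(x)-h_\xi(y)|\le Ca\min\{1,\varrho_r(x,y)\}\le C'aK^s\sum_j|x_j-y_j|^{\alpha_{rj}}.$$
For small $c$, placing $h_\xi$ on any $d$ coordinates therefore gives a member of $\mathcal F$.

Second, for $x\in\Omega_i$ the argument of $\phi$ is $\xi_i$ plus an independent variable, so it is uniform modulo one. Hence $h_\xi(x)$ is uniform on $[-a,a]$ for almost every $x$.

Third, changing one $\xi_i$ changes $h_\xi$ on a set of volume at most $3^d/K$. The integrals $\int h_\xi^2$ and $\int h_\xi$ have means $a^2/3$ and $0$. By the Efron–Stein inequality, their variances are $O(a^4/K)$ and $O(a^2/K)$. Thus, for large $n$,
$$\Pr\Big\{\int h_\xi^2-\Big(\int h_\xi\Big)^2\ge a^2/4\Big\}\ge7/8.\tag{12}$$

Choose $M=\lfloor p/d\rfloor\ge4$ disjoint blocks of $d$ coordinates. Let $\mathsf P_b$ be the law of the data when $h_\xi$ is placed on block $b$ and $\xi$ is integrated out. Let $\varphi_t$ be the $N(t,\sigma_0^2)$ density, and let $\bar\varphi$ be its average over $t\in[-a,a]$. Let $\mathsf P_*$ be the law under which the responses are i.i.d. from $\bar\varphi$, independently of the uniform inputs.

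For $t,t'\in[-a,a]$ define
$$\omega(t,t')=\int\frac{(\varphi_t-\bar\varphi)(\varphi_{t'}-\bar\varphi)}{\bar\varphi}.$$
This function averages to zero over $t$. By Cauchy–Schwarz and convexity of the $\chi^2$ divergence,
$$|\omega|\le\max_{t,t'}\chi^2(\varphi_t\,\|\,\varphi_{t'})=e^{4a^2/\sigma_0^2}-1\le Ca^2.$$

Let $\xi'$ be an independent copy of $\xi$, and put $\Gamma=\int\omega(h_\xi(x),h_{\xi'}(x))\,dx$. Then $\Gamma\ge-1$. Expanding the square of the likelihood ratio gives
$$1+\chi^2(\mathsf P_b\,\|\,\mathsf P_*)=\mathbb E(1+\Gamma)^n\le\mathbb Ee^{n\Gamma}.$$

By the second property, $\mathbb E\Gamma=0$. The variable $\Gamma$ is a function of $O(K)$ independent variables, and each can change it by $O(a^2/K)$. A centered function with bounded differences $c_i$ satisfies $\log\mathbb Ee^{n\Gamma}\le n^2\sum_ic_i^2/8$ (Boucheron et al., 2013, proof of Theorem 6.2). Hence
$$\mathrm{KL}(\mathsf P_b\,\|\,\mathsf P_*)\le\log\mathbb Ee^{n\Gamma}\le Cn^2a^4/K=Cc^2\log p.$$
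Since $\log M\asymp\log p$, this is at most $(\log M)/8$ for small $c$.

On the event in (12), some input in the true block has Shapley effect at least $a^2/(4d)$. All inputs outside that block have effect zero. An estimator with maximal error below $a^2/(8d)$ then identifies the block through its largest coordinate.

By Fano's inequality and (12), the error is at least $a^2/(8d)$ with average probability at least $3/8-1/8=1/4$. Since $a^2=c(\sqrt{\log p}/n)^{4s/(4s+1)}$, the proof is complete. ∎

### C.4 Proof of Theorem 3

Choose $k$ with $2^k\asymp(n/\ell)^{1/(2s+1)}$. Then $2^{-ks}\asymp\delta_n$ and $2^k\ell\asymp n\delta_n^2\to\infty$. Normalize the likelihood so that $\mathcal L(f_0,\sigma_0)=1$. Let $\Psi=\{E_Pf_0:P\subseteq P_0\}$, a set of at most $2^d$ functions bounded by $B$.

**Step 1: prior mass.** By Lemma 2, $f_0$ is within $C\delta_n$ in $L^2(\pi)$ of a combination of $t\le R2^k$ disjoint box indicators, with coefficients in $[-B,B]$. Boxes of zero probability can be dropped.

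Consider the prior event on which all of the following hold:

- $T=t$;
- the $i$th tree isolates the $i$th box with at most $2d$ splits;
- its height on that box is within $n^{-2}$ of the coefficient, and its other heights are within $n^{-2}$ of zero;
- $|\sigma^2-\sigma_0^2|\le1/n$.

This event has prior probability at least $e^{-Ct\ell}\ge e^{-C'n\delta_n^2}$. On it, $f$ is bounded and $\|f-f_0\|\lesssim\delta_n$. The log likelihood ratio of one observation therefore has mean and second moment $O(\delta_n^2)$.

Lemma 8.1 of Ghosal et al. (2000) states that, on a set where these two moments are at most $\delta^2$, the prior average of the likelihood ratio exceeds $e^{-2n\delta^2}$ with probability at least $1-1/(n\delta^2)$. Hence there is $C_2$ such that $\int\mathcal L\,d\Pi\ge e^{-C_2n\delta_n^2}$ with probability tending to one.

Two consequences follow. First, with joint probability tending to one, the draw satisfies
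$$\log\mathcal L(f,\sigma)\ge-(C_2+1)n\delta_n^2.\tag{13}$$
Second, $\mathcal L$ has conditional mean one given the design. So, for any event $\mathcal E$ determined by the parameter and the design,
$$\mathbb E_0\Pi(\mathcal E\mid\mathscr D_n)\le o(1)+e^{C_2n\delta_n^2}\,(\Pi\otimes\pi^n)(\mathcal E).\tag{14}$$

**Step 2: empirical error.** Beyond a fixed depth, the splitting probability is less than $1/4$. A tree is thus dominated by a bounded number of subcritical binary Galton–Watson trees, and its size has an exponential moment. Because $T$ is Poisson, the total number of leaves also has an exponential moment, uniformly in $n$ and $p$.

By (14), with probability tending to one the draw has at most $N_n=Cn\delta_n^2$ leaves. In particular $T\le N_n\le n$.

There are at most $e^{CN_n\ell}$ forest structures with at most $N_n$ leaves. For each of them, $f-f_0$ lies in a linear space of dimension at most $N_n+1$. The bound $\Pr(\chi_q^2>2q+3x)\le e^{-x}$ and a union bound show that, with probability tending to one,
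$$|\langle\varepsilon,f-f_0\rangle_n|\le C\sqrt\ell\,\delta_n\|f-f_0\|_n\quad\text{for all such }f.\tag{15}$$

Put $z=\|\varepsilon\|_n^2/\sigma_0^2$. Maximizing the likelihood over $\sigma$ gives
$$\log\mathcal L(f,\sigma)\le-\frac n2\log\frac{\|Y-f\|_n^2}{\|\varepsilon\|_n^2}+\frac n2(z-1-\log z).$$
The last term is $O_P(1)$. By (13), $\|Y-f\|_n^2\le\|\varepsilon\|_n^2+C\delta_n^2$ with probability tending to one. Expanding the square and using (15) gives
$$\|f-f_0\|_n^2=O_P(\ell\delta_n^2).\tag{16}$$

**Step 3: linear functionals.** Every $\psi\in\Psi$ has an approximation $\psi'=\sum_\Omega\beta_\Omega1_\Omega$, using net boxes on at most $d$ coordinates, such that
$$\|\psi'\|_\infty\le B,\qquad\|\psi-\psi'\|\lesssim\delta_n,\qquad\sum_\Omega|\beta_\Omega|\sqrt{\pi(\Omega)}\lesssim\sum_{i=0}^k2^{i(1/2-s)}.\tag{17}$$
Under (D)(ii), this is Lemma 2.

Under (D)(i), apply $E_P$ to the approximation of $f_0$. Write a box as $\Omega=\Omega'\cap\Omega''$, where $\Omega'$ carries its constraints in $P$ and $\Omega''$ carries the others. Then
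$$E_P1_\Omega=\pi(\Omega'')1_{\Omega'},\qquad \pi(\Omega'')\sqrt{\pi(\Omega')}\le\sqrt{\pi(\Omega)}.$$
Since $E_P$ also contracts both norms, all three bounds in (17) are preserved.

Now decompose
$$\langle f-f_0,\psi\rangle_n=\langle f-f_0,\psi-\psi'\rangle_n+\langle\varepsilon,\psi'\rangle_n-\frac1n\sum_\Omega\beta_\Omega r_\Omega(f).$$
The first term is $O_P(\sqrt\ell\,\delta_n^2)$, by (16) and Markov's inequality. The second is $O_P(n^{-1/2})$.

For the third, use Lemma 4, the bound $T\le n$, and $\mathbb E\sqrt{n_\Omega}\le\sqrt{n\pi(\Omega)}$. This term is
$$O_P\Big(\sqrt{\ell/n}\ \sum_{i=0}^k2^{i(1/2-s)}\Big).$$
If $s>1/2$, the sum is bounded. If $s\le1/2$, the expression in parentheses is at most $(k+1)2^{k(1/2-s)}\sqrt{\ell/n}\lesssim\ell\delta_n^2$. In both cases,
$$\max_{\psi\in\Psi}|\langle f-f_0,\psi\rangle_n|=O_P(\gamma_n).\tag{18}$$

**Step 4: truncation and passage to $\pi$.** Let $\Delta=\bar f-f_0$. Then $|\Delta|\le\min(|f-f_0|,2B+1)$. Wherever $f\ne\bar f$ we have $|f-f_0|>1$, so $|f-\bar f|\le(f-f_0)^2$ everywhere. Consequently (16) and (18) also hold with $\Delta$ in place of $f-f_0$.

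Fix $f$, and apply (5) with $x=(C_2+1)n\delta_n^2$. Outside a set of designs of probability $2(2^d+1)e^{-x}$,
$$|\langle\Delta,g\rangle_n-\langle\Delta,g\rangle|\le C(\|\Delta\|\delta_n+\delta_n^2)\qquad\text{for all }g\in\Psi\cup\{\Delta\}.$$
By (14), the posterior draw satisfies these inequalities with probability tending to one. Taking first $g=\Delta$ and then $g\in\Psi$ gives
$$\|\Delta\|^2+\max_{\psi\in\Psi}|\langle\Delta,\psi\rangle|=O_P(\gamma_n).\tag{19}$$

**Step 5: the indices.** By (D), $E_Pf_0=E_{P\cap P_0}f_0\in\Psi$ for every $P\subseteq[p]$. Hence $A_jf_0=0$ for $j\notin P_0$. For $j\in P_0$, the function $A_jf_0$ is a combination of members of $\Psi$ whose coefficients have absolute sum at most 2.

We have $S_j(\bar f)-S_j(f_0)=2\langle\Delta,A_jf_0\rangle+S_j(\Delta)$. By Lemma 1, the $S_j(\Delta)$ are nonnegative and sum to at most $\|\Delta\|^2$. Therefore
$$\sum_{j=1}^p|S_j(\bar f)-S_j(f_0)|\le\|\Delta\|^2+4d\max_{\psi\in\Psi}|\langle\Delta,\psi\rangle|.$$
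The same expansion gives, for every $P\subseteq[p]$,
$$|c_P(\bar f)-c_P(f_0)|\le\|\Delta\|^2+4\max_{\psi\in\Psi}|\langle\Delta,\psi\rangle|.$$
The theorem follows from (19). ∎
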